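# A sharp three-quarter threshold for Newton's method on real symmetric eigenvalue problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kim (Numer Math 142:941–971, 2019) applied Newton's method to the functional $\frac12\langle x,Ax\rangle+\frac\gamma2\|x\|^2-\gamma\|x\|$, where $A$ is a real symmetric $N\times N$ matrix. For $\gamma<0$ with $-\gamma$ between the two smallest eigenvalues $\lambda_1<\lambda_2$, a truncated form of the method was shown to converge globally under further spectral assumptions. We determine how far this result can be extended. Consider the initial vectors that are not orthogonal to the first eigenvector and whose iterates are all defined. The untruncated method converges to that eigenvector from all of them if and only if $-\gamma\le(\lambda_1+3\lambda_2)/4$. For matrices with two distinct eigenvalues and a random start of sufficiently large norm, it takes on the order of $\log N$ steps slightly below this threshold and on the order of $N$ steps at it. Above the threshold it succeeds with exponentially small probability. We then replace the last term by $-\gamma\Psi(\|x\|)$, where $\Psi'(r)/r$ is any decreasing $C^1$ diffeomorphism of $(0,\infty)$. No such choice guarantees convergence from all these initial vectors on an initial part of the gap longer than three quarters.

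**Mathematics Subject Classification** 49M15 · 65F15

## 1 Introduction

In many applications the eigenvalue of interest is the smallest one, and fast iterations do not single it out. The Rayleigh quotient iteration for a symmetric matrix converges from almost every initial vector (see [1, 2]), but the initial vector decides which eigenvalue is found. The same difficulty affects Newton's method, whose relation to shifted inverse iteration is explained in [3, 4]. One response is to look for a functional whose only nonzero critical points are the wanted eigenvectors. Unconstrained functionals that combine a quadratic form with a function of the norm go back to Auchmuty [5]. They were used for computation in [6] and developed for elliptic problems in [7].

Kim [8, 9] studied the functional

$$F_\gamma(x)=\frac12\langle x,Ax\rangle+\frac\gamma2\|x\|^2-\gamma\|x\|,$$

for which Newton's method is an inverse iteration that reads its shift from the norm of the iterate. It is observed in [9, Sect. 2.2] that if $\gamma<0$ and $\lambda_1<-\gamma<\lambda_2$, then the only nonzero critical points are two eigenvectors for $\lambda_1$. In this setting, Theorem 3 of [9] proves global convergence when the norm in the shift is truncated at 1, provided that $0<-\lambda_1<\lambda_2$ and $2\gamma+\lambda_1+\lambda_N>0$. Corollary 1 of [9] treats $\lambda_1=0$ and $-\gamma<\lambda_2/2$, also with a truncation. Both results keep every shift closer to $\lambda_1$ than to $\lambda_2$, so that each step reduces the angle to the first eigenvector. We know of no global convergence theorem for this iteration that allows steps which increase the angle.

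The purpose of this work is to find the exact limit of such theorems. The limit is reached when $-\gamma$ is three quarters of the way from $\lambda_1$ to $\lambda_2$. Up to and including that point, no truncation and no further spectral assumption is needed. Beyond it, an open set of initial vectors is lost unless the truncation forces every shift to be closer to $\lambda_1$. We also bound the number of iterations independently of $\lambda_N$, and we give a matching lower bound near the threshold.

It is natural to suspect that the number $3/4$ comes from the particular term $\|x\|$ in $F_\gamma$. We show that it is a barrier for a whole class of radial terms $\Psi(\|x\|)$, when convergence is required from every initial vector that is not orthogonal to the first eigenvector and whose iterates exist. Among the powers $\|x\|^p/p$ with $p<2$, only Kim's choice $p=1$ reaches the barrier.

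Section 2 contains the analysis. After describing a single step, we find the threshold, count the iterations, and treat general radial terms. Section 3 gives explicit examples, and Sect. 4 closes with a question that remains open.

## 2 Analysis of the Newton iteration

Let $N\ge2$, and let $A$ be real symmetric with eigenvalues $\lambda_1<\lambda_2\le\dots\le\lambda_N$ and orthonormal eigenvectors $q_1,\dots,q_N$. We assume throughout that

$$\gamma<0,\qquad \lambda_1<-\gamma<\lambda_2. \tag{1}$$

The matrix $M=I+A/\gamma$ then has one positive eigenvalue $b=1+\lambda_1/\gamma$ and the negative eigenvalues $-a_j=1+\lambda_j/\gamma$, $j\ge2$. We set

$$a=a_2,\qquad \theta=\frac{-\gamma-\lambda_1}{\lambda_2-\lambda_1}=\frac b{a+b},\qquad h=\frac{b-a}2,\qquad g(\sigma)=\frac{b-\sigma}{a+\sigma}.$$

Thus $\theta\in(0,1)$ is the position of $-\gamma$ in the gap, and $\theta\le3/4$ means $b\le3a$. The function $g$ decreases on $(-a,\infty)$, and $g(h)=1$.

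For a truncation level $\ell\ge0$, the iteration of [9] is

$$\big[M-\sigma_k(I-y_ky_k^T)\big]x_{k+1}=y_k,\qquad y_k=\frac{x_k}{\|x_k\|},\qquad \sigma_k=\max\Big(\ell,\frac1{\|x_k\|}\Big). \tag{2}$$

Its eigenvalue estimate is $\gamma(\sigma_k-1)$. The choice $\ell=0$ is Newton's method for $F_\gamma$, and $\ell=1$ is the truncated method of [9, Theorem 3].

We call $x_0$ *admissible* if $\langle x_0,q_1\rangle\ne0$ and all the systems (2) are nonsingular. We call the iteration *globally convergent* if every admissible $x_0$ generates a sequence converging to one of the critical points $\pm q_1/b$. We write $t_k$ for the tangent of the angle between $x_k$ and the line spanned by $q_1$.

Replacing $(M,x_k,\ell)$ by $(M/a,ax_k,\ell/a)$ preserves (2), $\theta$ and $t_k$. We may therefore take $a=1$ in proofs about (2).

### 2.1 One step of the iteration

The following lemma shows that the eigenvalues $\lambda_2,\dots,\lambda_N$ affect the next angle and the next norm through only two numbers, which agree within a factor of two.

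**Lemma 1** *Let $\sigma>0$, and let $y=cq_1+sv$ be a unit vector with $c\neq0$, $s\ge0$, $v\perp q_1$ and $\|v\|=1$. Let $G$ be the inverse of $\sigma I-M$ on $q_1^\perp$, and set*

$$t=\frac s{|c|},\qquad P=1-\sigma\langle v,Gv\rangle,\qquad D=bc^2+(b-\sigma)Ps^2 .$$

*The matrix $H=M-\sigma(I-yy^T)$ is nonsingular if and only if $D\ne0$, and $D>0$ whenever $\sigma\le b$. If $D\ne0$, the solution of $Hx_+=y$ is*

$$x_+=\frac{cq_1-(b-\sigma)sGv}{D}. \tag{3}$$

*Moreover, there are numbers $\mu,\nu$ with*

$$a\le\mu\le\nu\le\min(2\mu,\|Mv\|) \tag{4}$$

*such that the tangent $t_+$ belonging to $x_+$ and the norm of $x_+$ satisfy*

$$t_+=\frac{|b-\sigma|}{\mu+\sigma}\,t,\qquad \frac1{\|x_+\|}=\frac{|b\pm\nu tt_+|}{\sqrt{(1+t^2)(1+t_+^2)}}. \tag{5}$$

*The sign is that of $b-\sigma$, and $\nu tt_+\le|b-\sigma|t^2$.*

*Proof* Let $z$ be the numerator in (3). Then $(M-\sigma I)z=(b-\sigma)y$, so

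$$Hz=(b-\sigma+\sigma\langle y,z\rangle)y=Dy .$$

The determinant formula for a rank-one update gives $\det H=D\prod_{j\ge2}(-a_j-\sigma)$ for $\sigma\ne b$, and by continuity also for $\sigma=b$. This proves the criterion for nonsingularity and (3).

Put $Q=\|Gv\|$, $\mu=1/Q-\sigma$ and $\nu=P/Q$. Then (5) follows from (3) and $c^2=1/(1+t^2)$, and we have $\nu tt_+=|b-\sigma|Pt^2$. Since $Q\le1/(a+\sigma)$, we get $\mu\ge a$.

Next let $v_j=\langle v,q_j\rangle$, $Y_j=\sigma/(a_j+\sigma)\in(0,1)$ and $\xi=\sigma Q=(\sum_j v_j^2Y_j^2)^{1/2}$. Then $\xi^2\le\sum_jv_j^2Y_j\le\xi$, and hence

$$0<1-\xi\le P\le1-\xi^2\le2(1-\xi).$$

In particular $0<P<1$, which gives the claims on the sign of $D$ and on $\nu tt_+$. Dividing by $Q$ and using $(1-\xi)/Q=\mu$, we obtain $\mu\le\nu\le2\mu$. Finally, $P=\langle-Mv,Gv\rangle\le\|Mv\|Q$. □

We will use three consequences of (5):

$$\frac1{\|x_+\|}\le\max(b,\nu),\qquad\qquad \frac1{\|x_+\|}\le\nu+\frac b{tt_+}\quad\text{if } tt_+>0, \tag{6}$$

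$$\Big|\frac1{\|x_+\|}-b\Big|\le\frac b2(t^2+t_+^2)+|b-\sigma|t^2 . \tag{7}$$

By (4) and (6), $\sigma_k\le\max(\sigma_0,\|M\|)$ for all $k$. Suppose that $t_k\to0$. Then (7) gives $\|x_k\|\to1/b$. The denominators in (3) tend to $b>0$, so the sign of $\langle x_k,q_1\rangle$ is eventually constant. Therefore, *an admissible sequence converges to one of $\pm q_1/b$ if and only if $t_k\to0$.*

**Lemma 2** *For $\ell=0$, almost every $x_0\in\mathbb R^N$ is admissible.*

*Proof* The open set $\Omega=\{x\neq0: 0<t<\infty,\ \sigma\ne b,\ D\ne0\}$ has a null complement, because $\det H$ is real analytic on $\mathbb R^N\setminus\{0\}$ and is not identically zero. For $x\in\Omega$, the vector $x_+$ is not an eigenvector, and $(M-\sigma I)x_+$ is a nonzero multiple of $y$. Multiplying (2) by $y^T$ gives $\langle y,Mx_+\rangle=1$. Hence

$$\|(M-\sigma I)x_+\|^2=\langle(M-\sigma I)x_+,Mx_+\rangle^2 .$$

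For fixed $x_+$, the left side is a quadratic in $\sigma$ without real zeros, and the right side is the square of an affine function. So at most two values of $\sigma$ are possible, and each determines $y$ up to sign.

The analytic map $x\mapsto x_+$ thus has finite fibres on $\Omega$. By the constant rank theorem, its Jacobian determinant does not vanish identically on any open set, and so it vanishes only on a null set. Preimages of null sets are therefore null, and almost every orbit stays in $\Omega$. □

### 2.2 Global convergence: the exact range of $\gamma$

The threshold can be predicted from one orbit. For $\ell=0$, the iteration exchanges the two vectors $\pm q_2/a$, although they are not critical points. Along this cycle $\sigma_k=a$, and a small component in the direction $q_1$ is multiplied in modulus by $2a/|b-a|$ at each step. This factor drops below 1 when $b>3a$.

To show that nothing goes wrong earlier, we must deal with two effects. A step with $\sigma_k<h$ can increase $t_k$. A step with $\sigma_k>b$ can make $\sigma_{k+1}$ arbitrarily small, through cancellation in (5). The weight in the next lemma accounts for both in advance.

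**Lemma 3** *Let $a=1$, $b\le3$, $\delta=3-b$ and $0\le\ell\le b$. For an admissible $x_0$, set*

$$W_k=t_kf(\sigma_k),\qquad f(\sigma)=\max\Big\{\frac9{10},\ g(\sigma),\ \frac45\sqrt{\max(\sigma-b,0)}\Big\}.$$

*Then*

$$W_{k+1}\le\Big[1-\frac1{64}\Big(\delta+\frac1{1+t_k^2}\Big)\Big]W_k . \tag{8}$$

*Proof* We drop the index $k$ and put

$$\rho=\frac{|b-\sigma|}{\mu+\sigma},\qquad \varepsilon=\frac1{16}\Big(\delta+\frac1{1+t^2}\Big)\le\frac14 .$$

It suffices to show that $\rho f(\sigma_+)\le(1-\varepsilon/4)f(\sigma)$. Note that $1-\varepsilon/4\ge15/16$. By (4), (6) and $\ell\le b$, we have $\sigma_+\le\max(b,2\mu)$. We also have $g(\sigma_+)\le b$ and $\nu\ge\mu\ge1$. We estimate the three entries of $f(\sigma_+)$ separately.

Suppose first that $e:=\sigma-b>0$. Then $\rho=e/(\mu+b+e)\le\sqrt e/(2\sqrt{\mu+b})$, and so

$$\frac9{10}\rho\le\frac9{20}\sqrt e,\qquad \rho\, g(\sigma_+)\le\frac{b\sqrt e}{2\sqrt{1+b}}\le\frac34\sqrt e,\qquad \frac45\rho\sqrt{2\mu}\le\frac45\sqrt{\frac e2}.$$

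Hence $\rho f(\sigma_+)\le\frac34\sqrt e\le\frac{15}{16}f(\sigma)$.

Now suppose that $\sigma\le b$. Then $\rho\le g(\sigma)\le f(\sigma)$, which settles the first entry.

The third entry vanishes unless $2\mu>b$. In that case $\mu+\sigma$ is the arithmetic mean of the positive numbers $2\mu-b$ and $b+2\sigma$, and therefore

$$\rho\sqrt{2\mu-b}\le\frac{b-\sigma}{\sqrt{b+2\sigma}}\le\max(1,g(\sigma)).$$

The last inequality is checked in three cases.

- If $b\ge1+\sigma^2$, then $b+2\sigma\ge(1+\sigma)^2$.
- If $b<1+\sigma^2$ and $\sigma\le1$, then $b-\sigma\le1$, so $(b-\sigma)^2\le b$.
- If $\sigma>1$, then $(b-\sigma)^2\le2(b-\sigma)\le b+2\sigma$, because $b\le3$.

The third entry thus contributes at most $\frac45\max(1,g(\sigma))\le\frac89f(\sigma)$.

It remains to bound $\rho g(\sigma_+)$. If $\rho\le1/4$, it is at most $\frac34\le\frac56f(\sigma)$. Otherwise $1/4<\rho\le3$, and $\omega=(\rho+\rho^{-1})/2$ lies in $[1,17/8]$. Since

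$$(1+t^2)(1+\rho^2t^2)=1+2\omega\rho t^2+\rho^2t^4\le(\omega+\rho t^2)^2,$$

formula (5) yields

$$\sigma_+\ge\frac{b+\rho t^2}{\omega+\rho t^2}=w\,\frac b\omega+(1-w),\qquad w:=\frac\omega{\omega+\rho t^2}\ge\frac1{1+2t^2}.$$

We have $b/\omega-h\ge\frac12-\frac b{34}\ge\frac25$ and $1-h=\delta/2$. Consequently,

$$\sigma_+-h\ge\frac25w+\frac\delta2(1-w)\ge\max\Big(\frac\delta8,\frac1{5(1+t^2)}\Big)\ge\varepsilon .$$

It follows that

$$g(\sigma_+)\le g(h+\varepsilon)=1-\frac{2\varepsilon}{1+h+\varepsilon}\le1-\frac89\varepsilon .$$

Together with $\rho\le f(\sigma)$, this completes the proof. □

**Theorem 1** *Assume (1) and let $\ell\ge0$. The iteration (2) is globally convergent if and only if*

$$-\gamma\le\frac{\lambda_1+3\lambda_2}4\qquad\text{or}\qquad \gamma(\ell-1)<\frac{\lambda_1+\lambda_2}2 . \tag{9}$$

*If both conditions fail, there is a nonempty open set of admissible initial vectors for which $\inf_kt_k>0$. In particular, Newton's method for $F_\gamma$ is globally convergent if and only if $\theta\le3/4$.*

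*Proof* The two conditions in (9) read $b\le3a$ and $\ell>h$.

Suppose that $\ell>h$. Here the argument is essentially that of [9]. All $\sigma_k$ lie in the compact interval $[\ell,\max(\sigma_0,\|M\|)]$, on which $|g|<1$. Since $t_{k+1}\le|g(\sigma_k)|t_k$, we get $t_k\to0$.

Suppose that $\ell\le h$ and $b\le3a$, and take $a=1$. By Lemma 3, $W_k$ is nonincreasing, so $t_k$ is bounded. The factors in (8) are then bounded away from 1. Hence $W_k\to0$ and $t_k\to0$.

Finally, suppose that $\ell\le h$ and $b>3a$, so that $a<h$. Fix $a'\in(a,h)$ and $T>0$ with $a'+b/T^2\le h$. With $v$ as in Lemma 1, consider the open set

$$U=\big\{x:\ \|x\|>1/h,\quad |\langle x,q_2\rangle|>T|\langle x,q_1\rangle|>0,\quad \|Mv\|<a'\big\}.$$

It is nonempty, since it meets the span of $q_1$ and $q_2$. Let $x\in U$. Then $\sigma\le h<b$, so $x_+$ is defined.

By (3), the step multiplies the ratio $|\langle x,q_2\rangle/\langle x,q_1\rangle|$ by $g(\sigma)\ge1$. In particular $t,t_+>T$. The vector $v$ is replaced by $v_+=-Gv/\|Gv\|$. As $a_j^2$ increases and $(a_j+\sigma)^{-2}$ decreases with $j$, Chebyshev's sum inequality gives

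$$\|Mv_+\|^2=\frac{\sum_jv_j^2a_j^2(a_j+\sigma)^{-2}}{\sum_jv_j^2(a_j+\sigma)^{-2}}\le\sum_jv_j^2a_j^2=\|Mv\|^2 .$$

Lastly, (4) and (6) give $1/\|x_+\|<a'+b/T^2\le h$. Thus $x_+\in U$. Every $x_0\in U$ is therefore admissible and satisfies $t_k>T$ for all $k$.

For $\ell=0$, the condition $\ell>h$ means $b<a$, which implies $b\le3a$. This gives the last assertion. □

For $\ell=1$, the second condition in (9) is $-\lambda_1<\lambda_2$. This hypothesis of [9, Theorem 3] is therefore necessary when $\theta>3/4$ and superfluous when $\theta\le3/4$. The hypothesis on $\lambda_N$ can always be dropped.

### 2.3 Number of iterations

In this subsection $\ell=0$. For $\theta\le3/4$ we put

$$\delta=3-\frac ba=\frac{3-4\theta}{1-\theta},\qquad L_\delta(Z)=\int_0^Z\frac{dz}{1+\delta z}=\begin{cases}\delta^{-1}\log(1+\delta Z),&\delta>0,\\ Z,&\delta=0.\end{cases}$$

#### 2.3.1 An upper bound

The contraction factor in the proof of [9, Theorem 3] tends to 1 as $\lambda_N\to\infty$. The following bound does not involve $\lambda_N$.

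**Theorem 2** *There is an absolute constant $C$ with the following property. Assume (1), $\ell=0$ and $\theta\le3/4$. If $x_0$ is admissible and $0<\epsilon\le1/2$, then $t_k\le\epsilon$ and $|\gamma(\sigma_k-1)-\lambda_1|\le\epsilon(\lambda_2-\lambda_1)$ for all*

$$k\ge C\,L_\delta\Big(t_0^2\max\Big(1,\frac1{a\|x_0\|}\Big)\Big)+1+\log_2\log_2\frac1\epsilon .$$

*Proof* Take $a=1$ and set $Z_k=W_k^2$, so that $t_k^2\le2Z_k$. As long as $Z_k>1/25$, inequality (8) gives

$$Z_k-Z_{k+1}\ge\frac1{64}\Big(\delta Z_k+\frac{Z_k}{1+2Z_k}\Big)\ge\frac{1+\delta Z_k}{1728},$$

and hence $L_\delta(Z_k)-L_\delta(Z_{k+1})\ge1/1728$. The first index $K$ with $W_K\le1/5$ thus satisfies $K\le1728L_\delta(Z_0)$. We have $Z_0\le9t_0^2\max(1,\sigma_0)$, and $L_\delta(9Z)\le9L_\delta(Z)$ by concavity. So $K$ is at most the first term of the stated bound, with $C=9\cdot1728$.

Let $\eta_k=\max(2t_k,|\sigma_k-b|)$. From $W_{K+1}\le W_K\le1/5$ we get $t_K,t_{K+1}\le2/9$. The quantity $|b-\sigma_K|t_K^2$ is at most $3t_K^2\le4/27$ if $\sigma_K\le b$, and at most $\frac{25}{16}W_K^2\le1/16$ otherwise. By (7), $|\sigma_{K+1}-b|\le8/27$, so $\eta_{K+1}\le1/2$.

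Whenever $\eta_k\le1$, (5) and (7) give $t_{k+1}\le|\sigma_k-b|t_k$ and $|\sigma_{k+1}-b|\le4t_k^2$. Hence $\eta_{k+1}\le\eta_k^2$, and $\eta_{K+1+j}\le2^{-2^j}$ for all $j\ge0$. In the original scale, the error of the eigenvalue estimate is at most $|\gamma|a\,\eta_k\le(\lambda_2-\lambda_1)\eta_k$. □

#### 2.3.2 A lower bound

We next show that the function $L_\delta$, including its linear growth at $\delta=0$, describes the true behavior of the method.

**Theorem 3** *Assume (1), $\ell=0$ and $\lambda_2=\dots=\lambda_N$. Let $\|x_0\|\ge1/a$ and $\langle x_0,q_1\rangle\ne0$.*

1. *If $2/3\le\theta\le3/4$, then $x_k$ is defined and $t_k\ge6$ for all $0\le k\le\frac1{18}L_\delta(t_0^2)-2$.*
2. *If $\theta>3/4$ and $t_0^2\ge2\theta/(4\theta-3)$, then $x_0$ is admissible and the iterates approach a 2-cycle $\{\pm v/a\}$, where $v$ is a unit eigenvector for $\lambda_2$.*

*Proof* Take $a=1$. Then $\sigma_0\le1$, and (4) gives $\mu=\nu=1$ at every step.

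In the first part, $2\le b\le3$ and $\delta\le1$. Suppose that $t_k\ge6$ and $\sigma_k\le1+9/t_k^2$. The second inequality holds for $k=0$. Then $\sigma_k\le5/4<b$, so $x_{k+1}$ is defined and $0<t_{k+1}=g(\sigma_k)t_k\le3t_k$. By (6), $\sigma_{k+1}\le1+9/t_{k+1}^2$. So the second inequality propagates for as long as $t_k\ge6$.

For $u\ge0$ we have $g(1+u)=1-(\delta+2u)/(2+u)$. Hence, at each of these steps,

$$g(\sigma_k)\ge1-\frac\delta2-\frac9{t_k^2}\ge\frac14 .$$

This gives $t_{k+1}^2\ge t_k^2-\delta t_k^2-18$ and $t_{k+1}^2\ge t_k^2/16$, and therefore

$$L_\delta(t_k^2)-L_\delta(t_{k+1}^2)\le\frac{\delta t_k^2+18}{1+\delta t_k^2/16}\le18 .$$

If $K$ is the first index with $t_K<6$, summation gives $L_\delta(t_0^2)<18K+36$. This proves the first part.

In the second part, $h>1$ and $t_0^2\ge2b/(b-3)$. Since $\sigma_0<h$, we have $t_1>t_0$, and so

$$\sigma_*:=1+\frac b{t_0t_1}<1+\frac{b-3}2=h .$$

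By induction using (6), all iterates are defined, $\sigma_k\le\sigma_*$, and $t_{k+1}\ge g(\sigma_*)t_k$ with $g(\sigma_*)>1$. Thus $t_k\to\infty$, and (5) gives $\|x_k\|\to1$. By (3), the component of $x_k$ orthogonal to $q_1$ stays on one line and changes sign at every step. □

**Corollary 1** *Assume (1), $\ell=0$ and $N\ge3$. Let $x_0$ have a rotation invariant density supported in $\{\|x\|\ge1/a\}$. Let $K$ be the first index with $t_K\le1/2$, and let $1/N\le\alpha<1$.*

1. *If $\theta\le3/4$, then $K\le CL_\delta(N/\alpha^2)+2$ with probability at least $1-\alpha$.*
2. *If $2/3\le\theta\le3/4$ and $\lambda_2=\lambda_N$, then $K\ge\frac1{18}L_\delta(\alpha N-1)-2$ with probability at least $1-\alpha$.*
3. *If $\theta>3/4$ and $\lambda_2=\lambda_N$, then the iterates converge with probability at most $\big(\frac{2\theta}{6\theta-3}\big)^{(N-1)/2}$.*

*Proof* By Lemma 2, $x_0$ is almost surely admissible. Let $c=\langle y_0,q_1\rangle$, so that $t_0^2=c^{-2}-1$.

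The density of $c$ is at most $\sqrt{N/(2\pi)}$. Thus $|c|<\alpha/\sqrt N$ has probability at most $\alpha$, and Theorem 2 gives the first part. Since $\mathbb E c^2=1/N$, Markov's inequality and Theorem 3 give the second part.

For the third part, $1-c^2$ has a density proportional to $u^{n-1}(1-u)^{-1/2}$ on $(0,1)$, where $n=(N-1)/2$. The second factor is increasing, so $\mathbb P(1-c^2\le u)\le u^n$. By Theorem 3, convergence requires $t_0^2<2\theta/(4\theta-3)$, that is, $1-c^2<2\theta/(6\theta-3)$. □

For fixed $a$, a standard Gaussian vector, as used in [9], violates $\|x_0\|\ge1/a$ only with a probability that is exponentially small in $N$.

### 2.4 General radial penalties

We now ask whether another functional could cover more of the gap. We call $\Psi\in C^2(0,\infty)$ a *radial penalty* if $\psi(r)=\Psi'(r)/r$ maps $(0,\infty)$ onto $(0,\infty)$ and $\psi'<0$. We consider

$$F_\gamma^\Psi(x)=\frac12\langle x,Ax\rangle+\frac\gamma2\|x\|^2-\gamma\Psi(\|x\|).$$

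Under (1), its only nonzero critical points are $\pm\psi^{-1}(b)q_1$. They are nondegenerate, and their norm determines $\lambda_1$, just as for $F_\gamma$. The class contains $\Psi_p(r)=r^p/p$ for $p<2$, where $\Psi_0(r)=\log r$.

Admissibility and global convergence of Newton's method for $F^\Psi_\gamma$ are defined as before. Let $\theta^*(\Psi)$ be the supremum of all $\theta_0\in[0,1)$ such that the method is globally convergent for every pair $(A,\gamma)$ that satisfies (1) and $\theta\le\theta_0$. Theorem 1 says that $\theta^*(\Psi_1)=3/4$.

To bound $\theta^*(\Psi)$ from above, it is enough to take $N=2$ and $M=\operatorname{diag}(b,-a)$. For any $\gamma<0$, all $a,b>0$ occur, with $A=\gamma(M-I)$. Write

$$r=\|x\|,\qquad \sigma=\psi(r),\qquad \beta=-r\psi'(r)>0,$$

and regard $r$ and $\beta$ as continuous functions of $\sigma$. The Newton step solves $(M-\sigma I+\beta yy^T)x_+=\beta ry$. Put

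$$\Delta(t,\sigma)=b-\sigma+\beta+g(\sigma)(a+\sigma-\beta)t^2 .$$

As in Lemma 1, the matrix of this system maps $cq_1-g(\sigma)sv$ to $c^2\Delta y$, and its determinant is $-(a+\sigma)c^2\Delta$. So the step is defined exactly when $\Delta\ne0$, and then

$$x_+=\frac{\beta r}{c^2\Delta}\big(cq_1-g(\sigma)sv\big),\qquad t_+=|g(\sigma)|t,\qquad \frac{r_+}r=\frac{\beta\sqrt{(1+t^2)(1+t_+^2)}}{|\Delta|}. \tag{10}$$

For Kim's functional $\beta/\sigma=1$. We show that a larger ratio and a uniformly smaller ratio each lead to failure, for different reasons. The first obstruction is an analogue of the classical 2-cycle of the Rayleigh quotient iteration at the midpoint of two eigenvalues [1, Theorem 4.9.1].

**Proposition 1** *Let $\beta_0>1/2$, and suppose that $\beta>\beta_0\sigma$ at some $\sigma>0$. Then there are $a,b>0$ with $\theta=\frac12+\frac1{4\beta_0}$ for which Newton's method has a 2-cycle of admissible vectors.*

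*Proof* At that value of $\sigma$, set $d=2\beta_0\sigma$, $b=d+\sigma$ and $a=d-\sigma>0$. Then $\theta$ has the stated value, $g(\sigma)=1$, and $\Delta=d+\beta+(d-\beta)t^2$. Since $2\beta>d$, we may choose $t^2=d/(2\beta-d)$, which gives $\Delta=\beta(1+t^2)$. By (10), the step exchanges the two vectors $r(cq_1\pm sv)$. □

The second obstruction consists of orbits that come close to a singular Hessian again and again. We construct them with nested intervals across the singularities, a device known from Newton's method on the real line [10, 11].

**Proposition 2** *Let $1/2<\beta_0<1$, and suppose that $\beta\le\beta_0\sigma$ for all $\sigma>0$. For all $a,b>0$ with $\frac12<\theta<\frac1{2\beta_0}$, there is an admissible $x_0$ such that $\sup_k\|x_k\|=\infty$ and $\sup_kt_k=\infty$.*

*Proof* The assumption on $\theta$ says that $h>0$ and $(2\beta_0-1)b<a$. Hence $a+\sigma-\beta>0$ for all $\sigma$, and $a+\sigma-\beta>\beta$ for $\sigma\le b$. The map $\Phi(t,\sigma)=(t_+,\psi(r_+))$ given by (10) is continuous where $\Delta\neq0$. We first record four of its properties.

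(a) *If $\sigma\le b$, then $\Delta>0$. For each fixed $\sigma>b$, we have $\Delta<0$ for all large $t$.* This is read off from the definition of $\Delta$.

(b) *If $\sigma\le h$, then $\sigma_+>\sigma$ for all $t$.* Indeed, $g=g(\sigma)\ge1$ and $b-\sigma=g(a+\sigma)$, so

$$\Delta>g\beta(1+t^2)\ge\beta\sqrt{(1+t^2)(1+t_+^2)},$$

and therefore $r_+<r$.

(c) *For each $u\in(0,h)$ there is $u'\in(0,u)$ such that $\sigma=u'$ implies $\sigma_+<u$ for all $t$.* For $\sigma\le h$ we have $\beta\le\sigma$ and $a+\sigma\le b$. Thus $\Delta\le b(1+tt_+)$, and so $r_+\ge r\beta/b$. It is therefore enough to show that $\limsup_{r\to\infty}r\beta=\infty$. If $r\beta=-r^2\psi'(r)$ were bounded for large $r$, integration from $r$ to $\infty$ would give $\psi(r)=O(1/r)$. But $\beta\le\beta_0\sigma$ says that $r^{\beta_0}\psi(r)$ is nondecreasing, and $\beta_0<1$. This is a contradiction.

(d) *For each fixed $\sigma<b$, we have $\sigma_+\to\chi(\sigma)$ as $t\to\infty$, where $\chi$ is continuous and $\chi(\sigma)>\sigma$ on $(0,b]$.* By (10), this holds with $\chi(\sigma)=\psi\big(r\beta/(a+\sigma-\beta)\big)$.

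By a *path* we mean a continuous map from a compact interval into the quadrant $\{t>0,\ \sigma>0\}$. For $u<w$, a path is a $(\tau;u,w)$-*crossing* if $t\ge\tau$ along it and the range of $\sigma$ is exactly $[u,w]$. A path on which $t\ge\tau$, and on which $\sigma$ takes a value $\le u$ and a value $\ge w$, restricts to such a crossing on a subinterval.

*Claim.* Let $\Gamma$ be a path on which $\Delta$ takes both signs, and let $K>0$. Then there are a compact subinterval $J$ and an integer $k\ge1$ with the following properties:

- $\Phi^k$ is defined on $\Gamma(J)$;
- $\sigma\le1/K$ on $\Phi(\Gamma(J))$;
- on $\Phi^k(\Gamma(J))$ we have $t\ge K$, and $\Delta$ takes both signs.

To prove the claim, choose a half-open subinterval on which $\Delta\ne0$ and at whose missing endpoint $\Delta=0$. By (a), $\sigma>b$ at this endpoint. As it is approached, (10) shows that $t_+$ has a positive limit and that $\sigma_+\to0$. Hence there are $\tau>0$ and $0<w_0<\min(h,1/K)$ such that $\Phi\circ\Gamma$ restricts to a $(\tau;u,w_0)$-crossing for every $u\in(0,w_0)$.

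The function $\chi(\sigma)-\sigma$ has a positive minimum on $[w_0,b]$. So we can choose

$$w_0<w_1<\dots<w_n<b<w_{n+1}\qquad\text{with } w_{j+1}<\chi(w_j)\text{ for }0\le j\le n.$$

By (a) and (d), there is $T\ge K$ with the following two properties for all $t\ge T$. First, $\Delta(t,w_{n+1})<0$. Second, $\sigma=w_j$ implies $\sigma_+>w_{j+1}$ for $0\le j\le n$.

Set $g_0=\min(1,g(w_n))>0$. Since $g(w_0)>1$, there is $m\ge0$ with $g(w_0)^mg_0^{n+1}\tau\ge T$. Finally, use (c) to choose

$$w_0>u_0>u_1>\dots>u_{m+n+1}>0$$

such that $\sigma=u_{i+1}$ implies $\sigma_+<u_i$.

By (a), $\Phi$ is defined on every crossing whose upper end is at most $w_n$. Using (b) and the monotonicity of $g$, we obtain two rules.

1. The image of a $(\tau';u_{i+1},w_0)$-crossing restricts to a $(g(w_0)\tau';u_i,w_0)$-crossing.
2. If $\tau'\ge T$ and $j\le n$, the image of a $(\tau';u_{i+1},w_j)$-crossing restricts to a $(g_0\tau';u_i,w_{j+1})$-crossing.

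Start with a restriction of $\Phi\circ\Gamma$ that is a $(\tau;u_{m+n+1},w_0)$-crossing. Apply the first rule $m$ times and then the second rule $n+1$ times, which the choice of $m$ permits. The result is a $(T;u_0,w_{n+1})$-crossing. On it, $\Delta>0$ where $\sigma=u_0$, and $\Delta<0$ where $\sigma=w_{n+1}$. This proves the claim with $k=m+n+2$.

By (a), there is a line segment in the quadrant on which $\Delta$ takes both signs. Apply the claim to this segment with $K=1$, to the resulting path with $K=2$, and so on. The parameter intervals are compact and nested, so they have a common point. The corresponding point of the segment has an orbit that is defined for all time and satisfies $\inf_k\sigma_k=0$ and $\sup_kt_k=\infty$. □

**Theorem 4** *Every radial penalty satisfies $\theta^*(\Psi)\le3/4$, and equality holds for $\Psi(r)=r$. For the other powers,*

$$\theta^*(\Psi_p)\le\frac12+\frac1{4(2-p)}<\frac34\quad(p<1),\qquad\qquad \theta^*(\Psi_p)\le\frac12\quad(1<p<2).$$

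*Proof* For each $\beta_0\in(1/2,1)$, one of the two propositions applies. The first gives $\theta^*(\Psi)\le\frac12+\frac1{4\beta_0}$, and the second gives $\theta^*(\Psi)\le\frac12$. Letting $\beta_0\uparrow1$, we obtain $\theta^*(\Psi)\le3/4$. Equality for $\Psi(r)=r$ is Theorem 1.

For $\Psi_p$ we have $\beta=(2-p)\sigma$. If $p<1$, apply Proposition 1 and let $\beta_0\uparrow2-p$. If $1<p<2$, apply Proposition 2 with any $\beta_0$ strictly between $\max(1/2,2-p)$ and 1. □

## 3 Examples

### 3.1 Crossing the threshold

Take $\gamma=-1$ and $A=\operatorname{diag}(\lambda_1,2,\dots,2)$, so that $a=1$ and $b=1-\lambda_1$. For a random $x_0$ as in Corollary 1, the three regimes occur at consecutive integer values of $\lambda_1$. The orders in the first two rows hold for large $N$ with any fixed probability less than 1.

| $\lambda_1$ | $\theta$ | Newton's method for $F_\gamma$ |
|---|---|---|
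| $-1$ | $2/3$ | converges almost surely, and reaches $t_k\le1/2$ after $\Theta(\log N)$ steps |
| $-2$ | $3/4$ | converges almost surely, and reaches $t_k\le1/2$ after $\Theta(N)$ steps |
| $-3$ | $4/5$ | converges with probability at most $(8/9)^{(N-1)/2}$ |

Thus, with $\gamma$ fixed, widening the spectral gap first slows the method and then destroys its convergence. In the last row $\lambda_1+\lambda_2<0$, so by Theorem 1 the truncated method with $\ell=1$ also fails on an open set.

### 3.2 The logarithmic penalty

Take $\gamma=-1$ and $A=\operatorname{diag}(-2,2)$. Newton's method for $F_\gamma$ is globally convergent, because $\theta=3/4$. For $\Psi(r)=\log r$ and $x_0=\frac1{\sqrt2}(1,1)^T$, the Newton system is

$$\begin{bmatrix}3&1\\1&-1\end{bmatrix}x_1=2x_0,\qquad\text{so}\qquad x_1=\frac1{\sqrt2}\begin{bmatrix}1\\-1\end{bmatrix}.$$

By symmetry $x_2=x_0$. This is the cycle of Proposition 1.

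## 4 Conclusion

We have determined when the iteration of [9] converges globally under assumption (1), for every truncation level. Without truncation, $-\gamma$ may lie anywhere in the lower three quarters of the gap and nowhere above. For $2/3\le\theta\le3/4$ and a random start as in Corollary 1, the worst-case number of steps before the quadratic phase is of order $L_\delta(N)$, which changes from $\log N$ to $N$ at the threshold. No radial penalty in the class of Sect. 2.4 gives global convergence on a longer initial part of the gap.

The two negative results differ in strength. For Kim's functional, failure beyond the threshold occurs on an open set, and for the matrices of Theorem 3 it occurs with probability close to 1. For a general radial penalty we construct individual nonconvergent orbits. We do not know whether some other penalty can pass three quarters if convergence is required only for almost every initial vector.
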